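\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Ph}{\hat{P}}
\newcommand{\Lh}{\hat{\mathcal{L}}}
\newcommand{\Rad}{\hat{\mathfrak{R}}(\Theta)}
\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\Jopt}{J_{\mathrm{opt}}}

\title{Removing the Weights First:\\
A Short Proof of the PAC-Generative Bound for Offline Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generative model trained on re-weighted data can be used to optimize a function that is known only through a fixed set of examples. Zhang, Zhou, Shen, and Liu justified this method by a probably approximately correct (PAC) lower bound on the expected objective value, valid simultaneously for all model parameters and all bounded Lipschitz weight functions. Their proof treats one weight function at a time and then covers the class of weight functions. We give a shorter proof with no covering. A four-line deterministic inequality separates the weight from the loss, after which all weight functions are controlled by a single statistic of the observed objective values. Under the same assumptions, the remainder improves from $O(m^{-1/8})$ to an explicit $O(m^{-1/4})$, where $m$ is the sample size, and the variance penalty shrinks by a factor of $\sqrt2$.
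\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{offline optimization}, a learner receives independent samples $x_1,\dots,x_m$ from an unknown distribution $\pdata$ on $\X\subseteq\R^d$, together with their values under an unknown objective $f:\R^d\to\R$. It must then propose points at which $f$ is large, without evaluating $f$ again. Many methods rely on a fitted model of $f$ \citep{brookes,trabucco}. The approach of \citet{zhang} is to choose a \emph{weight function} $w\ge0$, normalized so that $\E_{x\sim\pdata}[w(f(x))]=1$, and to fit a diffusion model $p^\theta$ to the target distribution
\begin{equation}\label{eq:target}
  q^w(dx)=w(f(x))\,\pdata(dx).
\end{equation}
The model is judged by the expected objective value of its samples,
\[
  \Jopt(\theta)=\E_{x\sim p^\theta}[f(x)].
\]

Theorem~1 of \citet{zhang} bounds $\Jopt(\theta)$ from below in terms of the weighted average of the observed values, the weighted training loss, and the empirical variance of the weights. Since $w$ and $\theta$ are learned from the same data, the bound has to be \emph{uniform} in both, and this is where the work lies. The original proof, the only one we know of, first fixes $w$ and estimates a weighted Rademacher complexity. It then takes a union bound over an $\epsilon$-cover of the weight functions, proves four perturbation estimates to pass from the cover to the whole class, and tunes $\epsilon$.

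Can these steps be avoided? Two observations show that they can. First, the variance penalty in the theorem is large enough to pay for removing the weight from the loss \emph{before} any probabilistic argument is made. Hence only the unweighted loss needs to generalize. Second, the remaining sampling errors that involve $w$ do not involve $\theta$, and they concern Lipschitz functions of the \emph{scalar} $f(x)$. The empirical distribution function of $f(x_1),\dots,f(x_m)$ controls all of them at once. The theorem thus holds on the intersection of two events, neither of which mentions a weight function.

Section~\ref{sec:prelim} collects the standard tools. Section~\ref{sec:main} proves the separation inequality and deduces the theorem. Section~\ref{sec:remarks} relates the argument to earlier work.

\section{Preliminaries}\label{sec:prelim}

For a function $g$ on $\X$, write
\[
  P[g]=\E_{x\sim\pdata}[g(x)],\qquad \Ph[g]=\frac1m\sum_{i=1}^m g(x_i).
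\]
We write $y_+=\max\{y,0\}$, and $\N$ for the standard Gaussian distribution on $\R^d$. Throughout, $\delta\in(0,1)$, and suprema over the parameter set $\Theta$ are assumed measurable, as usual.

\subsection{Wasserstein distance}

The distance $W_2(\mu,\nu)$ is the infimum of $(\E\|X-Y\|^2)^{1/2}$ over all couplings of $X\sim\mu$ and $Y\sim\nu$. If $f$ is $K$-Lipschitz, every coupling satisfies $\E[f(X)-f(Y)]\le K(\E\|X-Y\|^2)^{1/2}$. Therefore
\begin{equation}\label{eq:lip}
  \E_\nu[f]\ge\E_\mu[f]-KW_2(\mu,\nu).
\end{equation}

\subsection{Denoising diffusion probabilistic model}\label{sec:ddpm}

A denoising diffusion probabilistic model (DDPM) \citep{ho,song} is specified by a noise schedule $\beta:[0,1]\to(0,\infty)$ and a score model $s_t^\theta:\R^d\to\R^d$. Put $a_t=\exp(-\frac12\int_0^t\beta(r)\,dr)$ and $\sigma_t=\sqrt{1-a_t^2}$. For a distribution $q$, let $q_t$ be the law of $a_tx+\sigma_tz$, where $x\sim q$ and $z\sim\N$ are independent. Thus $q_1$ is the output of the forward noising process. The model distribution $p^\theta$ is the law of $Y_0$, where $Y_1\sim\N$ and
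\begin{equation}\label{eq:reverse}
  dY_t=-\beta(t)\left(\tfrac12Y_t+s_t^\theta(Y_t)\right)dt+\sqrt{\beta(t)}\,d\bar B_t
\end{equation}
is run from $t=1$ down to $t=0$, with $\bar B$ a Brownian motion in reverse time. The \emph{denoising score matching loss} at a point $x$ is
\begin{equation}\label{eq:loss}
  \ell_\theta(x)=\int_0^1\beta(t)\,\E_{z\sim\N}\left\|s_t^\theta(a_tx+\sigma_tz)+z/\sigma_t\right\|^2dt.
\end{equation}

The constants in the PAC bound come from Theorem~2 and Corollary~3 of \citet{kwon}. Assume conditions (A1)--(A8) in Section~3.1 of that paper. They consist of smoothness, integrability, and decay requirements, together with the one-sided Lipschitz condition
\[
  \langle s_t^\theta(x)-s_t^\theta(y),\,x-y\rangle\le L_s(t)\|x-y\|^2 .
\]
Then
\begin{equation}\label{eq:kwon}
  W_2(q,p^\theta)\le c_0\sqrt{\E_q[\ell_\theta]}+c_1W_2(q_1,\N),
\end{equation}
where $c_0=(\int_0^1\beta(t)I(t)^2dt)^{1/2}$, $c_1=I(1)$, and $I(t)=\exp\int_0^t\beta(r)(\frac12+L_s(r))\,dr$. As in \citet{zhang}, the constants are taken to be the same for all models and targets under consideration. We use (\ref{eq:kwon}) exactly as the original proof does. It says nothing about samples, and a reader who prefers not to rely on the citation will find a derivation in Appendix~\ref{app:kwon}.

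\subsection{Generalization bounds without weights}

Suppose that $0\le\ell_\theta\le\Delta$ on $\X$ for all $\theta\in\Theta$. The empirical Rademacher complexity of the losses is
\[
  \Rad=\E_\xi\left[\sup_{\theta\in\Theta}\frac1m\sum_{i=1}^m\xi_i\ell_\theta(x_i)\right]\ge0,
\]
where the $\xi_i$ are independent uniform signs. The textbook Rademacher bound \citep[Theorem~3.3]{mohri} states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:rad}
  \sup_{\theta\in\Theta}\,(P-\Ph)[\ell_\theta]\le2\Rad+3\Delta\sqrt{\frac{\log(2/\delta)}{2m}}.
\end{equation}

Suppose also that $|f|\le F$ on $\X$. The only other statistic we need is the area between the true and the empirical distribution functions of the objective value:
\[
  D=\int_{-F}^F\left|(P-\Ph)[\mathbf 1\{f>t\}]\right|dt .
\]

\begin{lemma}\label{lem:scalar}
\emph{(a)} For every dataset and every $M$-Lipschitz $h:[-F,F]\to\R$, we have $|(P-\Ph)[h\circ f]|\le MD$.
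\emph{(b)} With probability at least $1-\delta$, we have $D\le F\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt m$.
\end{lemma}

Both facts are classical. Their few lines of proof are given in Appendix~\ref{app:scalar}.

\section{Main Results}\label{sec:main}

Let $\W$ be the set of all $L$-Lipschitz functions $w:[-F,F]\to[0,B]$ with $P[w\circ f]=1$. For $w\in\W$, write $u=w\circ f$, and define the \emph{empirical utility}, the \emph{empirical weighted loss}, and the \emph{empirical variance} by
\[
  \hat J(w)=\Ph[uf],\qquad \Lh(\theta,w)=\Ph[u\ell_\theta],\qquad \hat V(w)=\Ph[(u-1)^2].
\]
We begin with the \emph{deterministic} step that separates the weight from the loss.

\begin{proposition}\label{prop:sep}
Suppose that $|f|\le F$ on $\X$. For every dataset, every $w\in\W$, and every measurable $\ell:\X\to[0,\Delta]$,
\begin{equation}\label{eq:sep}
  (P-\Ph)[u\ell]\le(P-\Ph)[\ell]+\Delta LD+\Delta\sqrt{\hat V(w)}.
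\end{equation}
\end{proposition}

\begin{proof}
We have
\begin{align*}
  (P-\Ph)[u\ell]
  &=(P-\Ph)[\ell]+P[(u-1)\ell]+\Ph[(1-u)\ell]\\
  &\le(P-\Ph)[\ell]+\Delta P[(u-1)_+]+\Delta\Ph[(1-u)_+]\\
  &=(P-\Ph)[\ell]+\Delta(P-\Ph)[(u-1)_+]+\Delta\Ph[\,|u-1|\,]\\
  &\le(P-\Ph)[\ell]+\Delta LD+\Delta\sqrt{\hat V(w)}.
\end{align*}
The second line uses $0\le\ell\le\Delta$, and the third uses $(u-1)_++(1-u)_+=|u-1|$. The last line uses Lemma~\ref{lem:scalar}(a) for the $L$-Lipschitz function $h=(w-1)_+$, and the Cauchy--Schwarz inequality.
\end{proof}

The PAC bound now follows by substitution.

\begin{theorem}\label{thm:main}
Suppose that: i) $f$ is $K$-Lipschitz, with $|f|\le F$ on $\X$; ii) each $p^\theta$ is a DDPM; iii) $0\le\ell_\theta\le\Delta$ on $\X$ for each $\theta\in\Theta$; and iv) the schedule, the score models, and the targets $q^w$ meet the conditions of \citet{kwon} recalled in Section~\ref{sec:ddpm}. Then, with probability at least $1-\delta$, all $w\in\W$ and all $\theta\in\Theta$ satisfy
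\begin{align}
  \Jopt(\theta)\ge{}&\hat J(w)-c_0K\sqrt{\Lh(\theta,w)}-c_0K\sqrt{\Delta}\,\sqrt[4]{\hat V(w)}\nonumber\\
  &-c_1KW_2(q_1^w,\N)-c_0K\sqrt{2\Rad}-\varepsilon_m,\label{eq:main}
\end{align}
where, with $\eta=\sqrt{\log(4/\delta)/m}$,
\[
  \varepsilon_m=3F(B+FL)\,\eta+c_0K\sqrt{3\Delta(1+FL)\,\eta}=O(m^{-1/4}).
\]
\end{theorem}

\begin{proof}
Apply (\ref{eq:rad}) and Lemma~\ref{lem:scalar}(b), each with $\delta/2$ in place of $\delta$. Since $\log(4/\delta)>1$, with probability at least $1-\delta$ we have both
\begin{equation}\label{eq:event}
  \sup_{\theta\in\Theta}\,(P-\Ph)[\ell_\theta]\le2\Rad+3\Delta\eta
  \qquad\text{and}\qquad D\le3F\eta .
\end{equation}
Fix a dataset satisfying (\ref{eq:event}), and let $w\in\W$ and $\theta\in\Theta$ be arbitrary. By (\ref{eq:target}), (\ref{eq:lip}), and (\ref{eq:kwon}),
\begin{equation}\label{eq:pop}
  \Jopt(\theta)\ge P[uf]-c_0K\sqrt{P[u\ell_\theta]}-c_1KW_2(q_1^w,\N).
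\end{equation}
The function $y\mapsto y\,w(y)$ is $(B+FL)$-Lipschitz on $[-F,F]$, so Lemma~\ref{lem:scalar}(a) gives
\[
  P[uf]\ge\hat J(w)-3F(B+FL)\,\eta .
\]
Proposition~\ref{prop:sep} gives
\[
  P[u\ell_\theta]\le\Lh(\theta,w)+\Delta\sqrt{\hat V(w)}+2\Rad+3\Delta(1+FL)\,\eta .
\]
Insert both bounds into (\ref{eq:pop}). The square root of a sum of non-negative terms is at most the sum of their square roots, and (\ref{eq:main}) follows.
\end{proof}

Theorem~1 of \citet{zhang}, where $q_1^w$ is written $\bar q_{\mathrm{target}}$, has the same assumptions and the same quantifiers. Its conclusion is (\ref{eq:main}) with $\sqrt{2\Delta}$ in place of $\sqrt\Delta$ in the variance term, and with an $O(m^{-1/8})$ remainder that does not depend on $w$ or $\theta$. It is therefore implied by Theorem~\ref{thm:main}.

\section{Concluding Remarks}\label{sec:remarks}

We close by identifying the origins of the ingredients and by discussing one of the assumptions.

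\textbf{Separation \emph{vs}.\ covering.} The form of the bound and the reduction (\ref{eq:pop}) are due to \citet{zhang}. They also use the splitting $u=1+(u-1)$, inside a Rademacher average for a fixed weight function. Our change is to apply it to the generalization gap itself, where it holds for all weight functions at once. This removes the weighted Rademacher complexity, the cover and its entropy estimate, the four perturbation estimates, and the choice of a covering radius. In particular, $W_2(q_1^w,\N)$ is never compared between two weight functions. The original proof makes that comparison through Wasserstein contraction of the forward process and a total variation estimate involving the diameter of $\X$. Neither is needed here, and $\X$ may be unbounded.

\textbf{Scalar \emph{vs}.\ general re-weighting.} Paying an $L^1$ distance to change the distribution under a bounded loss is a familiar step in domain adaptation \citep[Theorem~1]{bendavid}. Close in spirit to Proposition~\ref{prop:sep} is the work of \citet[Section~3]{awasthi}, who avoid a cover of the sample weights by charging their $\ell_1$ distance from a reference vector. Their bounds concern the risk under a fixed target, whereas the target here moves with $w$. The term $\Delta LD$ accounts for this. The statistic $D$ is the $1$-Wasserstein distance between the law of $f(x)$ and its empirical version, and Lemma~\ref{lem:scalar} belongs to the standard theory of that distance \citep{bobkov}. \citet[Theorem~4.2]{loukas} control a re-weighted Lipschitz loss by an empirical Wasserstein distance on the full data space. Separating the loss first lets us work on the real line, with no Lipschitz condition on the loss.

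\textbf{Full \emph{vs}.\ truncated time range.} We have kept the assumptions of \citet{zhang} as stated, but they need care at $t=0$. Since $\int_0^1\beta(t)\sigma_t^{-2}dt=\infty$, the integral (\ref{eq:loss}) diverges for a score model that is jointly continuous up to $t=0$. Read literally, assumption iii) thus conflicts with the smoothness in iv). The usual remedy is to restrict time to $[\tau,1]$, and the experiments of \citet{zhang} train with $\tau=10^{-3}$. Our proof does not exploit this conflict, and it applies after the remedy. It works for any models and any $[0,\Delta]$-valued losses that satisfy (\ref{eq:kwon}), and it merely carries along the last term of that inequality. If the loss is integrated over $[\tau,1]$ and the sampler is stopped at $\tau$, then (\ref{eq:trunc}) below and the triangle inequality replace (\ref{eq:kwon}). The result is (\ref{eq:main}) with constants $c_0^\tau,c_1^\tau$ and with the truncation bias $KW_2(q^w,q^w_\tau)$ also subtracted.

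\appendix
\section{Proof of Technical Results}

\subsection{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

(a) The function $h$ is absolutely continuous with $|h'|\le M$ almost everywhere, and
\[
  h(f(x))=h(-F)+\int_{-F}^Fh'(t)\,\mathbf 1\{f(x)>t\}\,dt\qquad(x\in\X).
\]
Apply $P-\Ph$. The constant cancels, and by Fubini's theorem what remains is at most $MD$ in absolute value.

(b) For each $t$, the variable $(P-\Ph)[\mathbf 1\{f>t\}]$ has mean zero and variance at most $1/(4m)$. Hence $\E D\le F/\sqrt m$. Replacing one sample changes $D$ by at most $c=2F/m$. By the bounded differences inequality \citep{mcdiarmid}, a function of $m$ independent variables with this property exceeds its mean by more than $c\sqrt{m\log(1/\delta)/2}$ with probability at most $\delta$. Here that margin equals $F\sqrt{2\log(1/\delta)/m}$. \qed

\subsection{The diffusion inequality and its truncated form}\label{app:kwon}

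The proof of Theorem~\ref{thm:main} is complete without this subsection. Here we derive the cited inequality (\ref{eq:kwon}) and the variant mentioned in Section~\ref{sec:remarks}. We use the standard synchronous coupling (see, e.g., \citealp{tang}), applied to the reverse process conditioned on the clean sample, whose discrete version appears in \citet{ho}.

Let $q$ have a finite second moment, let $\beta$ be continuous, and let $s^\theta$ be $C^1$ in $(t,x)$ and one-sided Lipschitz with $L_s$ integrable. Fix $\tau\in(0,1)$. Let $\ell^\tau_\theta$ be the loss (\ref{eq:loss}) integrated over $[\tau,1]$, and let $p_\tau^\theta$ be the law of $Y_\tau$. We claim that
\begin{equation}\label{eq:trunc}
  W_2(q_\tau,p_\tau^\theta)\le c_0^\tau\sqrt{\E_q[\ell_\theta^\tau]}+c_1^\tau W_2(q_1,\N),
\end{equation}
where $c_0^\tau=(\int_\tau^1\beta I^2dt)^{1/2}/I(\tau)$ and $c_1^\tau=I(1)/I(\tau)$.

Take independent $x\sim q$ and $z\sim\N$, and couple $Y_1\sim\N$ optimally with $a_1x+\sigma_1z$. Using one Brownian motion $\bar B$ independent of these variables, run (\ref{eq:reverse}) and the linear equation
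\[
  dU_t=-\beta(t)\left(\tfrac12-\sigma_t^{-2}\right)U_t\,dt+\sqrt{\beta(t)}\,d\bar B_t,\qquad U_1=\sigma_1z,
\]
from time $1$ down to $\tau$. The vector $U_t$ is an isotropic centered Gaussian, independent of $x$. Its coordinate variance $v$ solves $-v'=\beta(1-2\sigma_t^{-2})v+\beta$ with $v(1)=\sigma_1^2$, so $v(t)=\sigma_t^2$. Put $X_t=a_tx+U_t$ and $e_t=s_t^\theta(X_t)+U_t/\sigma_t^2$. Then
\[
  X_t\sim q_t\qquad\text{and}\qquad\E\int_\tau^1\beta\|e_t\|^2dt=\E_q[\ell_\theta^\tau].
\]
The noise cancels in $Z_t=X_t-Y_t$, which satisfies
\[
  -Z_t'=\beta\left(\tfrac12Z_t+s_t^\theta(X_t)-s_t^\theta(Y_t)-e_t\right).
\]
The one-sided Lipschitz condition gives $-\frac{d}{dt}\big(I(t)\|Z_t\|\big)\le\beta(t)I(t)\|e_t\|$ for almost every $t$. Integrating over $[\tau,1]$ and applying the Cauchy--Schwarz inequality, we obtain
\[
  \|Z_\tau\|\le c_0^\tau\left(\int_\tau^1\beta\|e_t\|^2dt\right)^{1/2}+c_1^\tau\|Z_1\|.
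\]
Taking $L^2$ norms proves (\ref{eq:trunc}). As $\tau\to0$, the constants tend to $c_0$ and $c_1$, while $q_\tau\to q$ and $p_\tau^\theta\to p^\theta$ weakly. Since $\ell_\theta^\tau\le\ell_\theta$ and $W_2$ is lower semicontinuous under weak convergence, (\ref{eq:kwon}) follows. \qed

\end{document}
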